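# Heterogeneity Cannot Be Tracked Away When the Noise Grows with the Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n\ge2$ agents that minimize the average of their smooth local losses over a network. Under uniformly bounded noise, the leading terms in the rate of gradient tracking (GT) do not depend on how much the losses differ. We show that in high dimension no algorithm keeps this property once the variance at agent $i$ may be as large as $\sigma^2+M\|\nabla f_i\|^2$ with $M>0$. For non-convex losses whose average is bounded below, the number of stochastic gradients needed to reach $\mathbb E\|\nabla f\|^2\le\varepsilon$ is of order $\varepsilon^{-3}$, against at most $\varepsilon^{-2}$ for identical losses. We determine the leading term as a function of all noise and heterogeneity parameters. It is attained by unmodified GT on any fixed connected network with symmetric weights and a positive spectral gap. The same holds in the convex case and, up to a logarithm, for convex losses with a strongly convex average. Our construction also shows that two $(L_0,L_1)$-smooth losses can require $\exp(\Omega(\varepsilon^{-1/2}))$ exact gradients.

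## 1 Introduction

In decentralized learning, each agent holds its own data and exchanges messages only with its neighbors. The basic method, decentralized SGD (D-SGD) [2], slows down when the local data distributions differ [3]. Gradient tracking [4, 5] counters this with a running estimate of the global gradient.

Koloskova, Lin and Stich [1] proved that stochastic GT converges on heterogeneous data essentially as fast as D-SGD is known to converge on identical data, provided the spectrum of the mixing matrix stays away from $-1$. Heterogeneity enters their bounds only through the initial condition. In the non-convex case the leading term is $\sigma^2LF_0/(n\varepsilon^2)$, where $L$ is the smoothness constant and $F_0$ bounds the initial suboptimality.

Their theorem assumes a uniform bound on the variance, which fails already for least squares. They suggest, without stating a rate, that the analysis extends to noise that grows with the gradient:

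$$\mathbb E\|g_i(x,\xi)-\nabla f_i(x)\|^2\le\sigma^2+M\|\nabla f_i(x)\|^2. \tag{1}$$

For a single agent this relaxation changes only a lower-order term [10], because the additional noise disappears at stationary points. With several agents, the local gradients need not be small where their average is. Can a better analysis, or a better algorithm, still remove the effect of heterogeneity?

We prove that none can, and we compute the price. In the non-convex case, $\sigma^2$ must be replaced by

$$V=\sigma^2+M\big(\varepsilon+\zeta_\varepsilon^2\big),\qquad \zeta_\varepsilon^2=\min\Big\{\zeta_0^2+\frac{\delta^2F_0^2}{\varepsilon},\ LH\Big\}. \tag{2}$$

Here $\zeta_0$ is the heterogeneity at the starting point, $\delta\le L$ measures how much the local curvatures differ, and $H\le\infty$ bounds the average initial gap of the local losses to their own infima. Without further assumptions we have $\delta=L$ and $H=\infty$, and the exponent of $\varepsilon$ changes. Table 1 lists some special cases.

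**Table 1.** Number of stochastic gradients for $\sigma=0$. Here $K=LF_0/\varepsilon$, and $\zeta_\star$ is the heterogeneity at the minimizer. The non-convex rows have $\zeta_0=0$. Each entry is a lower bound for all algorithms under the conditions of Theorems 2 and 3. In the first four rows it is also the network-independent term in the cost of GT. The last two upper bounds lose a logarithm.

| local losses | complexity | method |
|---|---|---|
| non-convex, identical | $MK$ | GT |
| non-convex, $H=\mathcal O(F_0)$ | $MK^2$ | GT |
| non-convex, only the average bounded below | $MK^3$ | GT |
| convex, with $\mu$-strongly convex average | $\frac{M\zeta_\star^2}{\mu\varepsilon}+\frac{ML}{\mu}$ | GT |
| all $\mu$-strongly convex, $M\ge1$, $n^3\mu\varepsilon\le\zeta_\star^2\le L\varepsilon$ | $\frac{M\sqrt L\zeta_\star}{\mu\sqrt\varepsilon}$ | accelerated penalty method |

**Contributions.**

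- We prove lower bounds under (1) for all randomized algorithms, in high dimension and with free communication. Heterogeneity changes the non-convex exponent and rules out linear convergence when $\zeta_\star>0$. It also prevents acceleration of the sample complexity for convex losses that share a minimizer.
- We show that GT with a constant stepsize matches these bounds in its leading term. No uniform bound on the heterogeneity is needed, and the network enters as in [1].
- When all local losses are strongly convex, $\sigma=0$ and the heterogeneity is moderate, we show that a term $\sqrt L\zeta_\star/(\mu\sqrt\varepsilon)$ is unavoidable. This has the form of the D-SGD term that tracking was designed to remove.
- When the curvature may grow with the local gradient, we show that the complexity is exponential, even for two agents without noise.

## 2 Related Work

**Gradient Tracking.** Stochastic GT with bounded variance was analyzed in [6], and its dependence on the network was improved in [1, 7, 8]. Alghunaim, Cai and Sayed [9] give sharp spectral bounds for the higher-order noise term. Like [1, 9], we write the consensus error as a convolution of past gradients.

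**Unbounded Noise.** For one agent and $\sigma=0$, (1) is the strong growth condition. It permits the rate $\mathcal O(1/\varepsilon)$ on non-convex problems and Nesterov acceleration on convex ones [11]. The ABC condition of Khaled and Richtárik [12] bounds the noise by a suboptimality gap, and linear speedup of GT under it is proved in [13]. Condition (1) implies a bound of that type when every $f_i$ is bounded below. This corresponds to the branch $LH$ in (2), which our lower bound shows to be necessary. Chen, Wei and Luo [19] treat variances that differ between agents but are bounded uniformly in $x$.

**Lower Bounds.** We use the zero-chain method of Carmon et al. [15] and its probabilistic version by Arjevani et al. [16]. Decentralized versions for bounded variance appear in [17, 18]. Woodworth and Srebro [20] show that interpolation alone does not permit acceleration in the number of samples. In our convex example, each agent also satisfies strong growth.

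The closest work is by Fazla, Kaya, Upadhyay and Hashemi [14]. They consider one oracle whose variance may grow with $\|x-x^0\|^2$, prove an $\Omega(\varepsilon^{-3})$ bound in our normalization, and study an anchored variant of SGD. The idea of placing the noisy chain far from the start appears there. Oracles satisfying (1) form a subclass of theirs, so their lower bound does not apply to (1). For one agent, the complexity under (1) is in fact $\mathcal O(\varepsilon^{-2})$. Our construction must also prevent an agent from escaping the noise by querying where its own gradient is small.

## 3 Setup

The agents solve

$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f^\star=\inf f>-\infty .$$

A query to agent $i$ at $x$ returns $g_i(x,\xi)$ for a fresh independent sample $\xi$. All agents start at the same point $x^0$. They communicate through a symmetric matrix $W\in\mathbb R^{n\times n}$ with $W\mathbf 1=\mathbf 1$.

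### 3.1 Notation

For $X=[x_1,\dots,x_n]$ we write $\bar x=\frac1n\sum_ix_i$ and $\Delta X=X-\bar x\mathbf 1^\top$. Matrices carry the normalized norm $\|X\|^2=\frac1n\sum_i\|x_i\|^2$ and the corresponding inner product. The matrix $\nabla f(X)$ has columns $\nabla f_i(x_i)$. The heterogeneity at $x$ is

$$\zeta(x)^2=\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f(x)\|^2 .$$

The symbols $\mathcal O$, $\lesssim$ and $\gtrsim$ hide absolute constants only.

### 3.2 Algorithm

Let $G^t$ have columns $g_i(x_i^t,\xi_i^t)$. We analyze the same recursion as [1]:

$$X^{t+1}=(X^t-\gamma Y^t)W,\qquad Y^{t+1}=Y^tW+G^{t+1}-G^t,\qquad Y^0=G^0. \tag{GT}$$

Let $\Xi^t=G^t-\nabla f(X^t)$ be the noise, let $\bar\Xi^t$ be its column mean, and let $v^t=\frac1n\sum_i\nabla f_i(x_i^t)$. Averaging (GT) and using independence across agents gives

$$\bar x^{t+1}=\bar x^t-\gamma(v^t+\bar\Xi^t),\qquad \mathbb E\|\bar\Xi^t\|^2=\tfrac1n\mathbb E\|\Xi^t\|^2. \tag{3}$$

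### 3.3 Assumptions

**Assumption 1 (Mixing matrix).** The eigenvalues of $W$ satisfy $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1$. Following [1], set $p=1-\max\{|\lambda_2|,|\lambda_n|\}^2$ and $c=1-\min\{\lambda_n,0\}^2$.

**Assumption 2 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3 (Noise).** Every $g_i(x,\xi)$ has mean $\nabla f_i(x)$ and satisfies (1).

In the non-convex case we describe an instance by numbers $F_0>0$, $\zeta_0\ge0$, $\delta\in[0,L]$ and $H\in[F_0,\infty]$ such that

$$f(x^0)-f^\star\le F_0,\qquad \zeta(x^0)\le\zeta_0,\qquad \frac1n\sum_i\big(f_i(x^0)-\inf f_i\big)\le H,$$

$$\frac1n\sum_i\|\nabla(f_i-f)(x)-\nabla(f_i-f)(y)\|^2\le\delta^2\|x-y\|^2\quad\text{for all }x,y.$$

These are not additional assumptions, since $\delta=L$ and $H=\infty$ are always valid. Accuracy $\varepsilon$ means $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon$.

The convex results need one more assumption.

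**Assumption 4 (Convexity).** Every $f_i$ is convex, and $f$ is $\mu$-strongly convex for some $\mu\ge0$. There is a minimizer $x^\star$ with $\|x^0-x^\star\|\le R_0$ and $\zeta(x^\star)\le\zeta_\star$.

Here accuracy $\varepsilon$ means $\mathbb Ef(\hat x)-f^\star\le\varepsilon$, and the counterpart of (2) is

$$V_\star=\sigma^2+M\big(L\varepsilon+\zeta_\star^2\big).$$

## 4 Convergence results

### 4.1 Main theorems: the general case

**Theorem 1 (Upper bounds).** Let Assumptions 1–3 hold. For a suitable constant stepsize, a randomly selected average iterate $\hat x=\bar x^t$ of (GT) has accuracy $\varepsilon$ after the following number of iterations.

**Non-convex:** if $\varepsilon\le LF_0$,

$$\mathcal O\bigg(\frac{V}{n\varepsilon^2}+\frac{\sqrt{(1-p)V}}{\sqrt p\,c\,\varepsilon^{3/2}}+\frac{1+I_0}{pc\,\varepsilon}\bigg)\cdot LF_0,\qquad I_0=\Big(\frac{(1-p)\zeta_0^2}{LF_0}\Big)^{1/3}.$$

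**Strongly convex:** under Assumption 4 with $\mu>0$,

$$\mathcal O\bigg(\frac{V_\star}{\mu n\varepsilon}+\frac{\sqrt{(1-p)LV_\star}}{\mu\sqrt p\,c\sqrt\varepsilon}+\frac{L}{\mu pc}\bigg)\cdot\log\Big(2+\frac{\mu(R_0^2+\zeta_\star^2/L^2)}{\varepsilon}\Big).$$

**General convex:** under Assumption 4, if $\varepsilon\le LR_0^2$,

$$\mathcal O\bigg(\frac{V_\star}{n\varepsilon^2}+\frac{\sqrt{(1-p)LV_\star}}{\sqrt p\,c\,\varepsilon^{3/2}}+\frac{L(1+I_\star)}{pc\,\varepsilon}\bigg)\cdot R_0^2,\qquad I_\star=\Big(\frac{(1-p)\zeta_\star^2}{L^2R_0^2}\Big)^{1/3}.$$

For the lower bounds, an *algorithm* is any randomized procedure that makes at most $Q$ queries in total. Each query names an agent and a point, and may depend on all earlier answers from all agents. Communication is therefore free. One iteration of GT makes $n$ queries.

**Theorem 2 (Lower bounds).** There is an absolute constant $C$ with the following property. Let $n\ge2$ and fix any values of the parameters in Section 3.3. Suppose an algorithm reaches accuracy $\varepsilon$ on every instance with these parameters that satisfies Assumptions 2 and 3 (and 4 in the convex cases), in every dimension.

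**Non-convex:** if $\varepsilon\le LF_0/C$, then $Q\gtrsim LF_0V/\varepsilon^2$.

**Strongly convex:** if $L\ge C\mu>0$ and $\varepsilon\le\mu R_0^2/C$, then $Q\gtrsim V_\star/(\mu\varepsilon)$.

**General convex:** if $\mu=0$ and $\varepsilon\le LR_0^2/C$, then $Q\gtrsim R_0^2V_\star/\varepsilon^2$.

The first term of each bound in Theorem 1 is thus optimal in all parameters at once, up to the logarithm in the strongly convex case. It dominates the other terms as $\varepsilon\to0$ whenever $V/\varepsilon\to\infty$, or $V_\star/\varepsilon\to\infty$ in the convex cases.

In the non-convex lower bound, the oracle returns gradients of sample losses. That bound remains valid if the algorithm may query old samples again at new points.

### 4.2 Faster convergence when every local loss is strongly convex

The analysis in [1] assumes that each $f_i$ is strongly convex. If $\zeta_\star^2\ge L\varepsilon$, Theorem 2 holds in this smaller class as well (Appendix B.3). Below that threshold a different rate appears.

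**Theorem 3.** Let Assumptions 2–4 hold with $\sigma=0$ and $M\ge1$, and let every $f_i$ be $\mu$-strongly convex. Suppose that $n\ge2$, $L\ge C\mu>0$, $\varepsilon\le\mu R_0^2/C$ and $\mu\varepsilon\le\zeta_\star^2\le L\varepsilon$, where $C$ is an absolute constant. Every algorithm that reaches accuracy $\varepsilon$ on this class in every dimension needs

$$Q\gtrsim\frac{M\sqrt L\,\zeta_\star}{\mu\sqrt\varepsilon}.$$

An accelerated penalty method that uses exact network averages reaches accuracy $\varepsilon$ with

$$Q=\mathcal O\bigg(\frac{M\sqrt L\,\zeta_\star}{\mu\sqrt\varepsilon}+Mn^{3/2}\sqrt{\frac L\mu}\bigg)\cdot\log\frac{L^2R_0^2}{\mu\varepsilon}.$$

The two bounds agree up to the logarithm when $\zeta_\star^2\ge n^3\mu\varepsilon$. The method deliberately lets the local models disagree. This keeps the local gradients small, and with them the noise.

### 4.3 Curvature that grows with the gradient

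A twice differentiable function $f_i$ is *$(L_0,L_1)$-smooth* if $\|\nabla^2f_i(x)\|\le L_0+L_1\|\nabla f_i(x)\|$ for all $x$. For one such function, $\mathcal O(L_0F_0/\varepsilon)$ exact gradients suffice when $\varepsilon$ is small [21].

**Theorem 4.** Fix $L_0,L_1,F_0,G>0$. Consider pairs of $(L_0,L_1)$-smooth losses with exact gradients, such that $f(x^0)-f^\star\le F_0$ and $\nabla f_1(x^0)=\nabla f_2(x^0)$ has norm at most $G$. For all sufficiently small $\varepsilon$, the optimal dimension-free number of queries for $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon$ satisfies

$$\exp\Big(\frac{L_1F_0}{64\sqrt\varepsilon}\Big)\le Q\le\exp\Big(\frac{4L_1F_0}{\sqrt\varepsilon}\Big).$$

## 5 Discussion

### 5.1 Parameter $\zeta_\varepsilon$

A method may have to travel a distance of order $F_0/\sqrt\varepsilon$ before it meets a stationary point. Over that distance the heterogeneity can grow to $\zeta_0+\delta F_0/\sqrt\varepsilon$. If the local losses are bounded below, it also stays below $\mathcal O(\sqrt{LH})$ on the initial sublevel set. Theorems 1 and 2 show that the smaller of these two estimates is the correct one.

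For non-negative losses one may take $H=F_0=f(x^0)$, and the exponent is then $2$. The exponent $3$ requires $H$ to be at least of order $1/\varepsilon$.

If $\delta=0$, the losses differ only by affine functions. Under additive noise, such differences affect GT only through its initialization. Under (1), they enter the leading term of every algorithm.

### 5.2 Comparison to prior GT literature

For $M=0$, Theorem 1 gives the rates of [1] for a common starting point. For $M>0$, it confirms that GT still converges, as suggested there. Theorem 2 shows that the rate cannot keep its form.

We do not claim that the network terms in Theorem 1 are optimal. They can be reduced by Chebyshev gossip [24] and mini-batches, as in [17, 18].

**Corollary 5.** Consider the non-convex setting of Theorem 1, and let a round consist of one query per agent and one gossip step. GT with Chebyshev gossip and mini-batches reaches accuracy $\varepsilon$ in

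$$\mathcal O\bigg(\frac{LF_0V}{n\varepsilon^2}+\frac{LF_0}{\sqrt p\,\varepsilon}\log\Big(2n+\frac{\zeta_0^2}{LF_0}\Big)\bigg)\quad\text{rounds.}$$

Up to the logarithm, the second term has the form of the known communication lower bounds for worst-case networks [17, 18].

### 5.3 Comparison to D-SGD

Our argument also removes the uniform heterogeneity bound from the non-convex analysis of D-SGD [3].

**Corollary 6.** Under Assumptions 1–3, the iteration $X^{t+1}=(X^t-\gamma G^t)W$ satisfies the non-convex bound of Theorem 1 with $c=1$, $I_0=0$ and the additional term $\mathcal O\big(LF_0\zeta_\varepsilon/(p\,\varepsilon^{3/2})\big)$.

For $M>0$, both methods therefore attain the optimal leading term. In these bounds, tracking improves only a lower-order term.

## 6 Proof sketch of the main theorems

**Key Lemma.** Fix a horizon $T$ and a weight $\omega\in[1,1+p/4]$. For a random sequence $A=(A^t)$, write

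$$[A]=\sum_{t<T}\omega^{2t}\,\mathbb E\|A^t\|^2 .$$

**Lemma 7 (Consensus distance).** Let $\nabla f(X^t)=U^t+A^t$ be any square-integrable decomposition. Put $\partial A^t=A^t-A^{t-1}$ for $t\ge1$ and $\partial A^0=0$. Then the iterates of (GT) satisfy

$$[\Delta X]\lesssim(1-p)\gamma^2\bigg(\frac{[\Xi]}{pc^2}+\frac{[U]}{p^2c^2}+\frac{\mathbb E\|\Delta A^0\|^2}{p^3}+\frac{[\partial A]}{p^4}\bigg).$$

**Average Sequence.** The noise depends on the heterogeneity at $\bar x^t$. That depends on the distance travelled, which in turn depends on the noise. We bound all three by the right-hand side of the descent inequality. With $\gamma T$ of order $F_0/\varepsilon$, this gives a linear inequality in one unknown, which we solve.

**Hard Instance.** We pack a noisy zero-chain into a small ball and put the ball at the tip of a cone of unit slope.

**Lemma 8 (Hard well).** There are absolute constants $C_0\ge2$ and $C_1\ge1$ such that the following holds for all integers $N\ge1$, all $q\in(0,1]$ and all sufficiently large $d$. Let $R=C_0\sqrt N$. There are a fixed function $\varrho$ and a random instance, consisting of smooth sample functions $B(\cdot,\xi)$ with mean $B$ and a target set $\mathcal T$, such that $h(x)=B(x)+\varrho(\|x\|)$ is smooth and:

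- **(a)** Every $B(\cdot,\xi)$ vanishes for $\|x\|\ge2R$. We have $-R^2\le B\le0$, $\|\nabla B\|\le R/4$ and $\|\nabla h\|\le2R$. Both $B$ and $h$ are $C_1$-smooth. Moreover $0\le\varrho(t)\le3R^2+t$, $\varrho(0)=0$, and $\varrho'(t)=1$ for $t\ge3R$.
- **(b)** The variances of $B(x,\xi)$ and $\nabla B(x,\xi)$ are at most $C_1(1-q)/q$, and they vanish on $\mathcal T$.
- **(c)** $\|\nabla h(x)\|\ge1/2$ for $x\notin\mathcal T$.
- **(d)** An algorithm that makes at most $N/(4q)$ value-and-gradient queries, to new or old samples, outputs a point of $\mathcal T$ with probability at most $1/2$.

Starting at distance of order $N$ from the well raises the initial gap only by $\mathcal O(N)$. We then add quadratics that cancel in the average but make every local gradient large throughout the well. Condition (1) now permits a small $q$. One further coordinate switches the well off wherever an agent's own gradient could vanish.

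## 7 Conclusion

When the noise scales with the local gradient, heterogeneity enters the leading term of every algorithm, and GT already pays the least possible price in that term.

Our non-convex lower bounds need high dimension. Their sample losses are not individually $L$-smooth, so variance reduction may do better under that stronger assumption. We also leave open Theorem 3 for $\sigma>0$, and the correct dependence on $n$ in its second term.

## A Proof of Theorem 1: Upper Bounds

### A.1 Useful Inequalities

Gradients and noise standard deviations grow at most linearly in $x$. By induction, all second moments below are finite. Throughout this appendix,

$$\theta=\frac{\gamma L}{pc},\qquad \eta=\frac{\gamma L}{n}+\frac{(1-p)\gamma^2L^2}{pc^2},$$

and our stepsizes will make $\theta$ smaller than a suitable absolute constant.

**Proof of Lemma 7.** Project (GT) onto an eigenvector of $W$ orthogonal to $\mathbf 1$, with eigenvalue $\lambda$. This gives

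$$x_{t+1}=\lambda(x_t-\gamma y_t),\qquad y_{t+1}=\lambda y_t+g_{t+1}-g_t,\qquad x_0=0,\quad y_0=g_0.$$

The generating functions therefore satisfy

$$\hat x(z)=-\gamma(1-z)k(z)\hat g(z),\qquad k(z)=\frac{\lambda z}{(1-\lambda z)^2}.$$

We have $\lambda^2\le1-p$, $\;1-|\lambda|\ge p/2$ and $1-\lambda\le\frac4c(1-|\lambda|)$. On the circle $|z|=\omega$ it follows that

$$|1-\lambda z|\ge\frac{1-|\lambda|}2\ge\frac p4,\qquad |1-z|\le|1-\lambda z|+\omega(1-\lambda)\le\frac{11}c|1-\lambda z|.$$

The mean of $|1-\lambda z|^{-2}$ over this circle is $(1-\omega^2\lambda^2)^{-1}\le4/p$. Consequently

$$\sup|k|^2\lesssim\frac{1-p}{p^4},\qquad \operatorname{mean}|k|^2\lesssim\frac{1-p}{p^3},$$

$$\sup|(1-z)k|^2\lesssim\frac{1-p}{p^2c^2},\qquad \operatorname{mean}|(1-z)k|^2\lesssim\frac{1-p}{pc^2}.$$

Now split $G=\Xi+U+A$ and use $(1-z)\hat A=A^0+\widehat{\partial A}$. By causality, we may set $\Xi$, $U$ and $\partial A$ to zero from time $T$ on.

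Parseval's identity bounds the contributions of $U$ and $\partial A$ through the two suprema, and that of $A^0$ through the mean of $|k|^2$. The $\Xi^t$ are martingale differences, so their cross terms vanish. Their contribution is bounded through the mean of $|(1-z)k|^2$. Summing over an orthonormal eigenbasis proves the lemma. ∎

### A.2 Convex Cases

Let $A^t$ be the constant matrix with columns $\nabla f_i(x^\star)$, and let $U^t=\nabla f(X^t)-A^t$. Put $e_t=\mathbb Ef(\bar x^t)-f^\star$ and $r_t=\mathbb E\|\bar x^t-x^\star\|^2$. Smoothness and convexity of the $f_i$ give

$$\langle v^t,\bar x^t-x^\star\rangle\ge f(\bar x^t)-f^\star-\tfrac L2\|\Delta X^t\|^2,$$

$$\|v^t\|^2\le\|U^t\|^2\le2L^2\|\Delta X^t\|^2+4L\big(f(\bar x^t)-f^\star\big).$$

Combine these with (3), $\gamma L\le1/8$ and $e_t\ge\mu r_t/2$ to obtain

$$r_{t+1}\le\Big(1-\frac{\gamma\mu}4\Big)r_t-\gamma e_t+2\gamma L\,\mathbb E\|\Delta X^t\|^2+\frac{\gamma^2}n\mathbb E\|\Xi^t\|^2 .$$

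Set $\omega^{-2}=1-\gamma\mu/4$, so that $\omega\le1+p/4$ for small $\theta$. Let $E=\sum_{t<T}\omega^{2t}e_t$ and $\Omega_T=\sum_{t<T}\omega^{2t}$. Telescoping, the bound on $U^t$, condition (1) and Lemma 7 give, respectively,

$$LE\le\frac{LR_0^2}\gamma+2L^2[\Delta X]+\eta[\Xi],\qquad [U]\le2L^2[\Delta X]+4LE,$$

$$[\Xi]\le2\Omega_TV_\star+2M[U],\qquad L^2[\Delta X]\lesssim\eta[\Xi]+\theta^2[U]+\iota_\star,$$

where $\iota_\star=(1-p)\gamma^2L^2\zeta_\star^2/p^3$. Together they yield

$$LE+[U]\lesssim\frac{LR_0^2}\gamma+\iota_\star+\eta\,\Omega_TV_\star+(\theta^2+\eta M)[U].$$

Suppose that, for a large absolute constant $C$,

$$\frac1\gamma\ge C\bigg(\frac{V_\star}{n\varepsilon}+\frac{\sqrt{(1-p)LV_\star}}{\sqrt p\,c\sqrt\varepsilon}+\frac L{pc}\bigg). \tag{4}$$

Then $\theta$ and $\eta V_\star/(L\varepsilon)$ are small. So is $\eta M$, because $V_\star\ge ML\varepsilon$. We absorb $[U]$ into the left-hand side and obtain

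$$\frac E{\Omega_T}\le\frac\varepsilon2+\mathcal O\Big(\frac{R_0^2+\gamma\iota_\star/L}{\gamma\,\Omega_T}\Big).$$

The left-hand side is the error of $\bar x^t$ when $t$ is drawn with probability $\omega^{2t}/\Omega_T$.

**Strongly convex case.** Take equality in (4). We have $\gamma\iota_\star/L\le\zeta_\star^2/L^2$ and $\gamma\Omega_T\ge\frac2\mu(e^{\gamma\mu T/4}-1)$. The stated number of iterations therefore suffices.

**General convex case.** Use $\mu=0$, so that $\Omega_T=T$. Let $1/\gamma$ be the right-hand side of (4) plus $LI_\star/p$. Then $\gamma\iota_\star/L\le R_0^2$, and $T=\mathcal O(R_0^2/(\gamma\varepsilon))$ suffices. ∎

### A.3 Non-convex Case

Take $\omega=1$ and $\gamma=8F_0/(\varepsilon T)$, and put $\iota=(1-p)\gamma^2L^2\zeta_0^2/p^3$. If $T$ is a large enough multiple of the bound in Theorem 1, then

$$\theta,\qquad \frac{\eta V}\varepsilon,\qquad \frac{\iota}{\varepsilon T}=64\Big(\frac{I_0LF_0}{p\varepsilon T}\Big)^3 \tag{5}$$

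are all smaller than any prescribed absolute constant.

**Consensus distance.** Define a slowly moving reference point by $a^0=x^0$ and $a^{t+1}=a^t+p(\bar x^t-a^t)$. By (3), the difference $s^t=\bar x^t-a^t$ satisfies $s^{t+1}=(1-p)s^t-\gamma(v^t+\bar\Xi^t)$. Young's convolution inequality and orthogonality of the noise give

$$[s]\le2\gamma^2\Big(\frac{[v]}{p^2}+\frac{[\Xi]}{np}\Big),\qquad\text{hence}\qquad L^2[s]\le2\theta^2[v]+2\theta\eta[\Xi].$$

Apply Lemma 7 with $A^t$ having columns $\nabla f_i(a^t)$. Here

$$[U]\le L^2([\Delta X]+[s]),\qquad [\partial A]\le L^2p^2[s],\qquad \|\Delta A^0\|\le\zeta_0.$$

Thus $L^2[\Delta X]\lesssim\eta[\Xi]+\iota+\theta^2L^2([\Delta X]+[s])$. For small $\theta$ this implies

$$L^2[\Delta X]\le\tfrac14[v]+C'(\eta[\Xi]+\iota) \tag{6}$$

with an absolute constant $C'$.

**Descent.** Use smoothness, (3), $\gamma L\le1/4$ and $\|v^t-\nabla f(\bar x^t)\|\le L\|\Delta X^t\|$. Summing the one-step descent inequality gives

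$$\frac2\gamma\big(\mathbb Ef(\bar x^T)-f^\star\big)+[\nabla f(\bar x)]+\frac34[v]\le\frac{2F_0}\gamma+L^2[\Delta X]+\frac{\gamma L}n[\Xi].$$

Define $b$ by

$$b\,\varepsilon T=\frac{2F_0}\gamma+(C'+1)(\eta[\Xi]+\iota). \tag{7}$$

Since $2F_0/\gamma=\varepsilon T/4$, we have $b\ge1/4$. Inserting (6) into the descent inequality shows that

$$[\nabla f(\bar x)]\le b\varepsilon T,\qquad [v]\le2b\varepsilon T,\qquad L^2[\Delta X]\le2b\varepsilon T,\qquad \frac{\gamma L}n[\Xi]\le b\varepsilon T.$$

The same argument applies, with the same $\gamma$, to any shorter horizon, where the right-hand side of (7) is no larger. Hence, for all $t\le T$,

$$\mathbb Ef(\bar x^t)-f^\star\le\tfrac\gamma2\,b\varepsilon T=4bF_0.$$

**Heterogeneity along the path.** By (3), the Cauchy–Schwarz inequality and $\gamma LT\ge1$,

$$\mathbb E\|\bar x^t-x^0\|^2\le2\gamma^2\Big(T[v]+\frac{[\Xi]}n\Big)\le6\gamma^2T^2b\varepsilon=\frac{384\,bF_0^2}\varepsilon .$$

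Every $x$ satisfies

$$\zeta(x)\le\zeta_0+\delta\|x-x^0\|,\qquad \zeta(x)^2\le2L\big(f(x)-f^\star+H\big).$$

The second bound follows from $\|\nabla f_i(x)\|^2\le2L(f_i(x)-\inf f_i)$. Since $b\ge1/4$ and $F_0\le H$, the two bounds give $\mathbb E\zeta(\bar x^t)^2\lesssim b\,\zeta_\varepsilon^2$.

**Solving for $b$.** By (1),

$$[\Xi]\le T\sigma^2+2M\Big(L^2[\Delta X]+[\nabla f(\bar x)]+\sum_{t<T}\mathbb E\zeta(\bar x^t)^2\Big)\lesssim bTV.$$

Substitute this into (7). The smallness of the quantities in (5) gives $b\le\frac14+\frac b2+\frac14$, so $b\le1$. Therefore $[\nabla f(\bar x)]\le\varepsilon T$, which is the claim for a uniformly drawn $t<T$. ∎

### A.4 Proofs of the Corollaries

**Corollary 5.** Let $J=2n+\zeta_0^2/(LF_0)$. A rescaled Chebyshev polynomial $P$ of degree $k=\mathcal O(p^{-1/2}\log J)$ satisfies $P(1)=1$ and $P(\lambda)^2\le1/J$ whenever $\lambda^2\le1-p$.

Run GT with the matrix $P(W)$ and batches of size $k$. The new parameters satisfy $p',c'\ge1/2$, $\;1-p'\le1/n$, $\;I_0'\le1$ and $V'=V/k$. Theorem 1 gives $\mathcal O\big(\frac{LF_0}\varepsilon(1+\frac V{kn\varepsilon})\big)$ iterations, each of which takes $\mathcal O(k)$ rounds. ∎

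**Corollary 6.** D-SGD also satisfies (3), and now $\hat x=-\gamma\lambda z(1-\lambda z)^{-1}\hat g$. The proof of Lemma 7 gives

$$[\Delta X]\lesssim(1-p)\gamma^2\bigg(\frac{[\Xi]}p+\frac{L^2[\Delta X]+\sum_{t<T}\mathbb E\zeta(\bar x^t)^2}{p^2}\bigg).$$

So (6) holds with $c=1$ and $\iota=\gamma^2L^2p^{-2}\sum_{t<T}\mathbb E\zeta(\bar x^t)^2$. The rest of A.3 shows that $\iota/(\varepsilon T)\lesssim b\,\gamma^2L^2\zeta_\varepsilon^2/(p^2\varepsilon)$. With the additional term in $T$, this contributes at most $b/4$ to the final inequality. Again $b\le1$. ∎

## B Proof of Theorem 2: Lower Bounds

We bound the expected error on a random instance, which implies the same bound on some fixed instance. Fix numbers $s_1,\dots,s_n$ with $\sum_is_i=0$ and $\frac12\le|s_i|\le1$. For example, let $\lfloor n/2\rfloor$ of them equal $1$ and the rest equal $-\lfloor n/2\rfloor/\lceil n/2\rceil$.

### B.1 Proof of Lemma 8

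Fix two smooth functions:

- $\beta:\mathbb R\to[0,1]$ is nonincreasing, equals $1$ on $(-\infty,1]$ and equals $0$ on $[2,\infty)$.
- $\phi\ge0$ is nondecreasing, equals $2+t$ on $[-1,1]$, and has $\phi'=0$ outside $[-2,2]$.

Put $\psi(t)=1-\beta(2t)$. Let $u_1,\dots,u_N$ be uniformly random orthonormal vectors, and write $z_0=1$ and $z_k=\langle x,u_k\rangle$. A sample $\xi$ consists of $N$ independent Bernoulli$(q)$ bits. Define

$$\Psi(z)=\sum_{k=1}^N\psi(z_{k-1})\phi(z_k),\qquad S_k(z)=\psi(z_{k-1})\,z_k\,\beta(4|z_k|)\prod_{j>k}\beta(4z_j),$$

$$B(x,\xi)=-\beta\Big(\frac{\|x\|}R\Big)\bigg(\Psi(z)+\sum_{k=1}^N\Big(\frac{\xi_k}q-1\Big)S_k(z)\bigg).$$

Let $\mathcal T=\{x:\|x\|\le R,\ z_N\ge1\}$. Define $\varrho$ by $\varrho(0)=0$ and

$$\varrho'(t)=\beta(t/R-1)\,\frac t2+1-\beta(t/R-1).$$

In particular, $\varrho(t)=t^2/4$ for $t\le2R$.

**(a)** We have $0\le\Psi\lesssim N$ and $\|\nabla\Psi\|\lesssim\sqrt N$. The Hessian of $\Psi$ is tridiagonal with bounded entries. Hence

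$$\|\nabla B\|\lesssim\sqrt N+\frac NR,\qquad \|\nabla^2B\|\lesssim1+\frac{\sqrt N}R+\frac N{R^2}.$$

The claims about $B$ follow for large $C_0$. The remaining claims follow from $0\le\varrho'(t)\le\min\{t/2,\,3R/2\}$ and $|\varrho''|\lesssim1$.

**(b)** Both $S_k$ and $\nabla S_k$ vanish unless $z_{k-1}>1/2$ and $z_j<1/2$ for all $j\ge k$. This holds for at most one $k$, and for no $k$ on $\mathcal T$. Clearly $|S_k|\le1$.

It remains to show $\|\nabla S_k\|\lesssim1$. The function $1-\beta$ is non-negative with bounded second derivative, so $\beta'^2\lesssim1-\beta$. Write $\beta_j=\beta(4z_j)$. The squared gradient norm of $\prod_{j>k}\beta_j$ is then at most a constant times $\sum_j(1-\beta_j)\prod_{l\ne j}\beta_l$. This sum is the probability of exactly one failure among independent trials, so it is at most $1$.

**(c)** If $\|x\|\ge2R$, then $\|\nabla h\|=\varrho'(\|x\|)\ge1$. If $R\le\|x\|\le2R$, then $\|\nabla h\|\ge R/2-R/4\ge1/2$.

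If $\|x\|<R$ and $z_N<1$, let $k$ be the first index with $z_k<1$. Then $\psi(z_{k-1})=1$, and monotonicity of $\psi$ gives

$$\langle\nabla h(x),u_k\rangle\le-\phi'(z_k)+\frac{z_k}2\le-\frac12 .$$

**(d)** Consider a modified run with a counter $m$, initially $0$. On a query $(x,\xi)$, first increase $m$ by one if $m<N$ and $\xi_{m+1}=1$. Then answer using the function obtained from $B(\cdot,\xi)$ by setting $z_j=0$ for all $j>m$.

Call a query *good* if $\|x\|\ge2R$, or if $|z_j|<1/4$ for all $j>m$, where $m$ is the counter before the query. In the first case both the true and the modified answers are zero. In the second case, near $x$, the coordinates $z_j$ with $j>m$ enter the bracket in $B(\cdot,\xi)$ only through

$$\psi(z_m)\Big(2+\frac{\xi_{m+1}}q\,z_{m+1}\Big).$$

So every good query receives its true answer.

In the modified run, the history and the current counter are determined by the algorithm's seed, the sample bits and $u_1,\dots,u_m$. Conditionally on these, each $u_j$ with $j>m$ is uniform on a sphere in dimension at least $d-N$. By Chebyshev's inequality, a query fails to be good with probability at most $64R^2N/(d-N)$. For large $d$, all queries and the output are good with probability at least $3/4$.

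The bit $\xi_{m+1}$ of the queried sample is either unseen or already known to be $0$. The final counter therefore has mean at most $q\cdot N/(4q)=N/4$, and it equals $N$ with probability at most $1/4$. With probability at least $1/2$, the two runs agree and the output lies outside $\mathcal T$. ∎

### B.2 Non-convex Case

Replacing $f_i(x)$ by $(g^2/\ell)f_i(\ell x/g)$ multiplies gradients by $g$ and curvatures by $\ell$. It leaves $M$ and $LF_0V/\varepsilon^2$ unchanged. We may therefore assume that $\varepsilon=1/16$, and that $L\ge C_1$ is an absolute constant large enough for the instances below. We must show

$$Q\gtrsim F_0\big(\sigma^2+M+M\zeta_\varepsilon^2\big).$$

Let $N$ be the largest integer with $R^2\le F_0/C_2$, where $C_2$ is a large absolute constant. The condition $\varepsilon\le LF_0/C$ ensures $N\ge1$ and $N\gtrsim F_0$.

In both instances below, $\|\nabla f\|\ge1/2$ unless $x\in\mathcal T$, and each query can be answered from one query to $B(\cdot,\xi)$. By Lemma 8(d), an algorithm with $Q\le N/(4q)$ then has error at least $1/8>\varepsilon$. It remains to see how small $q$ can be.

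**Identical agents.** Give every agent the sample loss $B(x,\xi)+\varrho(\|x\|)$, and start at $0$. The initial gap is at most $R^2\le F_0\le H$. Noise occurs only where $\|\nabla h\|\ge1/2$. So (1) holds when $C_1(1-q)/q=\sigma^2+M/4$, and we obtain $Q\gtrsim F_0(\sigma^2+M)$.

**Heterogeneous agents.** Let $Z=\zeta_\varepsilon/(24L)$. If $Z<16$, the first instance already proves the claim, so assume $Z\ge16$. Since $\zeta_\varepsilon^2\le LH$, we have $16Z^2\le H$.

Put $D=F_0/2$, and define an affine function $m$ of the first coordinate $x_{(1)}$ of $x$:

- If $\zeta_0^2\ge\zeta_\varepsilon^2/2$, let $m(x)=Z$.
- Otherwise, let $m(x)=Z(1+x_{(1)}/D)$. In this case (2) gives $\zeta_\varepsilon^2\le32\delta^2F_0^2$, so the slope satisfies $Z/D\le\min\{\delta,1/2\}$.

Set

$$\lambda=\min\Big\{1,\frac{16Z^2}{F_0}\Big\},\qquad a=\frac Z{32\lambda}=\frac1{32}\max\Big\{Z,\frac{F_0}{16Z}\Big\}.$$

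Then $Z^2/\lambda\le H/16$, $\;a\ge\sqrt{F_0}/128$ and $a\ge F_0/(512Z)$. For large $C_2$ it follows that

$$a\ge R,\qquad \|\beta'\|_\infty\frac{R^2}a\le\frac Z{16}. \tag{8}$$

On $(r,x)\in\mathbb R\times\mathbb R^d$, give agent $i$ the sample loss

$$\beta\Big(\frac{|r|}a\Big)B(x,\xi)+\varrho(\|x\|)+\frac12(\|x\|-D)_+^2+\frac\lambda2r^2+s_i\,r\,m(x).$$

Start at $r=0$ and $x=(-D,0,\dots,0)$. The last term cancels in the average. We verify the requirements in turn.

*Smoothness and heterogeneity.* By Lemma 8(a), $a\ge R$ and $\lambda\le1$, each $f_i$ is smooth with an absolute constant that does not depend on our choice of $L$. The Hessian of $r\,m(x)$ has norm $\|\nabla m\|\le\delta$. At the starting point, the gradient of $r\,m(x)$ has norm $Z\le\zeta_0$ in the first case and vanishes in the second.

*Initial gaps.* The initial gap of $f$ is at most $4R^2+D\le\frac34F_0$. For the local losses, minimizing over $r$ gives

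$$\frac\lambda2r^2+s_i\,r\,m(x)\ge-\frac{m(x)^2}{2\lambda}\ge-\frac{4Z^2}\lambda-\frac12(\|x\|-D)_+^2 .$$

In the second case, the last step uses $|m(x)|\le2Z+\frac ZD(\|x\|-D)_+$ and

$$\frac{Z^2}{\lambda D^2}=\max\Big\{\frac{Z^2}{D^2},\frac1{4F_0}\Big\}\le\frac12 .$$

Each local gap is therefore at most $\frac34F_0+\frac14H\le H$.

*Noise.* Noise occurs only where $|r|\le2a$ and $\|x\|\le2R$. Since $2R\le D/2$, we have $m(x)\ge Z/2$ there. By (8),

$$|\partial_rf_i|\ge\frac Z4-2\lambda a-\frac Z{16}=\frac Z8 .$$

By Lemma 8(b) and $a\ge1$, the variance is $\mathcal O((1-q)/q)$. So (1) holds for some $q$ with $1/q\gtrsim MZ^2$.

*Stationary points.* Suppose $|r|>a$. Since $B\le0$ and $\beta'\le0$, the two terms of $f$ that depend on $r$ have derivatives of the same sign. Hence $|\partial_rf|\ge\lambda a=Z/32\ge1/2$.

Suppose instead $|r|\le a$. Then $\nabla_xf=\nabla h$ for $\|x\|\le D$. For $\|x\|>D$, both $\nabla h$ and the gradient of the added quadratic point radially outward. By Lemma 8(c), $\|\nabla f\|\ge1/2$ unless $x\in\mathcal T$.

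This instance gives $Q\gtrsim F_0M\zeta_\varepsilon^2$. The larger of the two bounds proves the claim. ∎

### B.3 Convex Cases

The general convex case follows from the strongly convex one by choosing $\mu$ of order $\varepsilon/R_0^2$. So let $\mu>0$ and start at the origin.

**The terms $\sigma^2$ and $M\zeta_\star^2$.** Work in dimension one. Let $a=8\sqrt{\mu\varepsilon}$ and $\chi(x)=\min\{1,(2-\mu|x|/a)_+\}$. For a uniformly random sign $\varsigma$, define

$$g_i(x,\xi)=2\mu x+s_i\zeta_\star+\xi\,\chi(x),\qquad \xi\sim\mathcal N(\varsigma a,\nu).$$

Every $f_i$ is $\mu$-strongly convex and $3\mu$-smooth. The heterogeneity is at most $\zeta_\star$, and the minimizer $x^\star=-\varsigma a/(2\mu)$ satisfies $|x^\star|\le R_0$.

On the support of $\chi$ we have $|f_i'|\ge\zeta_\star/2-5a$. So (1) holds with $\nu=\sigma^2+M\zeta_\star^2/16$ if $\zeta_\star\ge20a$, and with $\nu=\sigma^2$ otherwise.

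Suppose $\nu>0$ and $Q\le\nu/(4a^2)$. By Pinsker's inequality, the two laws of the $Q$ samples are within total variation distance $1/2$. The output then fails to have the sign of $x^\star$ with probability at least $1/4$. In that event the error is at least $a^2/(8\mu)=8\varepsilon$. Hence $Q\gtrsim\nu/(\mu\varepsilon)$.

If $\zeta_\star^2\ge L\varepsilon$ and $L/\mu$ is large, then $\zeta_\star\ge20a$ and $\nu\gtrsim V_\star$. This proves the remark in Section 4.2. If $\zeta_\star<20a$, then $M\zeta_\star^2\lesssim ML\varepsilon$, and the next instance covers the missing term.

**The term $ML\varepsilon$.** Write $y=(r,x)\in\mathbb R\times\mathbb R^d$ and $z=\langle x,u\rangle$, where $u$ is a uniformly random unit vector.

**Lemma 9 (Hidden direction).** Let $\tau>0$. Suppose each query flips a fresh Bernoulli$(q)$ coin, and that the answer is a fixed function of $(i,y,z)$ whenever the coin is $0$ and $|z|\le\tau\|x\|$. If $Q\le1/(4q)$ and $d$ is large, then the output satisfies $|z|\le\tau\|x\|$ with probability at least $1/2$.

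*Proof.* Consider the run in which every answer is given by that fixed function, and treat the output as query $Q+1$. Let $P_k$ be the projector onto the span of the $x$-parts of the first $k$ queries.

Given the seed and the values of $z$ so far, the law of $(I-P_k)u$ is rotation invariant in the orthogonal complement. Thus

$$\mathbb E\|P_{k+1}u\|^2\le\mathbb E\|P_ku\|^2+\frac1{d-k}.$$

For large $d$, we have $\|P_{Q+1}u\|\le\tau$ with probability at least $3/4$. All coins are $0$ with probability at least $3/4$. On the intersection of these events, this run equals the true one and its output satisfies the claim. ∎

Let $\vartheta^2=18\mu/L\le1/4$. Give $\lfloor n/2\rfloor$ agents the loss $f_+$ and the others the loss $f_-$, where

$$f_+=\tfrac12(r+\vartheta z)^2+\tfrac{\vartheta^2}2\big(\|x\|^2-z^2\big),\qquad f_-=\tfrac12(r+\vartheta)^2 .$$

Both are convex and $2$-smooth, and both vanish at $y^\star=(-\vartheta,u)$. In particular $\zeta(y^\star)=0$. The inequality $(s+t)^2+t^2\ge(s^2+t^2)/3$ gives

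$$f\ge\tfrac13(f_++f_-)\ge\tfrac{\vartheta^2}{18}\|y-y^\star\|^2 .$$

The quadratic $f$ is therefore $\vartheta^2/9$-strongly convex.

With $w=r+\vartheta z$ we have

$$\nabla f_+=\big(w,\ \vartheta^2x+(\vartheta w-\vartheta^2z)u\big),\qquad \|\nabla f_+\|^2\ge w^2+\vartheta^4\big(\|x\|^2-z^2\big).$$

When $|z|\le\vartheta\|x\|$, the oracle of $f_+$ multiplies the coefficient of $u$ by $\xi/q$, where $\xi$ is the coin. All other answers are exact. In the noisy region,

$$(\vartheta w-\vartheta^2z)^2\le2\vartheta^2w^2+2\vartheta^6\|x\|^2\le3\vartheta^2\|\nabla f_+\|^2 .$$

So (1) holds when $(1-q)/q=M/(3\vartheta^2)$.

Apply Lemma 9 with $\tau=\vartheta$. If $Q\le1/(4q)$, then with probability at least $1/2$ the output satisfies $\|x-u\|^2\ge\|x\|^2-\|x\|+1\ge3/4$.

Finally, rescale the losses to $\frac{LR_0^2}4f_\pm(\sqrt2\,y/R_0)$. They are $L$-smooth, their average is $\mu$-strongly convex, and the minimizer lies within distance $R_0$. The expected error is at least $3\mu R_0^2/32>\varepsilon$. Hence $Q\gtrsim ML/\mu$, which completes the proof of Theorem 2. ∎

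## C Proof of Theorem 3: Strongly Convex Local Losses

Write $\kappa=L/\mu$ and $\Gamma=\sqrt L\zeta_\star/(\mu\sqrt\varepsilon)$. The hypotheses give $\sqrt\kappa\le\Gamma\le\kappa$.

### C.1 Lower Bound

Keep the notation and the two groups of agents from B.3. Put $\vartheta^2=288/\Gamma\le1$ and $m=3/\kappa$, so that $m\le\vartheta^2/96$. Now let

$$f_+=\tfrac12(r+\vartheta z)^2+\tfrac m2\|y\|^2,\qquad f_-=\tfrac12(r+\vartheta)^2+\tfrac m2\|y\|^2 .$$

Both are $m$-strongly convex and $3$-smooth.

We have $\nabla f_+=w\,(1,\vartheta u)+my$. Its inner product with $(1,\vartheta u)$ equals $(1+\vartheta^2+m)w$, so $\|\nabla f_+\|\ge|w|$. The oracle of $f_+$ multiplies the term $\vartheta wu$ by $\xi/q$, and that of $f_-$ is exact. Condition (1) holds when $(1-q)/q=M/\vartheta^2$.

Since $f^\star\le f(-\vartheta,u)\le m$, the minimizer satisfies $\|y^\star\|\le\sqrt2$. At least a third of the agents hold $f_+$, so stationarity in $x$ gives $|w|\le3\sqrt2\,m/\vartheta$ at $y^\star$. At most half of the agents hold $f_+$, so

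$$\|\nabla f_-(y^\star)\|\le\|\nabla f_+(y^\star)\|\le\frac{8m}\vartheta .$$

Apply Lemma 9 with $\tau^2=m/\vartheta^2$, and consider an output with $|z|\le\tau\|x\|$.

- If $|z|\le1/2$, then $f\ge\vartheta^2(1-z)^2/12\ge\vartheta^2/48$.
- If $|z|>1/2$, then $f\ge m/(8\tau^2)=\vartheta^2/8$.

In both cases $f-f^\star\ge\vartheta^2/96$.

Rescale the losses to $\frac{L\lambda^2}3f_\pm(y/\lambda)$ with $\lambda=25\sqrt{\varepsilon/L}/\vartheta$. They are $L$-smooth and $\mu$-strongly convex. The heterogeneity at the minimizer is at most $8\mu\lambda/\vartheta=\frac{200}{288}\zeta_\star$. The squared distance to the minimizer is at most $2\lambda^2\le5\varepsilon/\mu\le R_0^2$.

If $Q\le1/(4q)$, the expected error is at least $L\lambda^2\vartheta^2/576>\varepsilon$. Hence $Q\gtrsim M\Gamma$. ∎

### C.2 Upper Bound

By averaging $\lceil M\rceil$ queries we may assume $M=1$. We apply accelerated SGD, in the spirit of [11], to the penalty formulation behind decentralized gradient descent [22, 23]:

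$$\Phi(X)=\frac1n\sum_if_i(x_i)+\frac\alpha2\|\Delta X\|^2,\qquad \alpha=6\mu\Gamma\in[\mu,6L].$$

Let $\mathcal AX=\mu X+\alpha\Delta X$. Then $\Phi$ is $7L$-smooth and $\Phi-\frac12\|\cdot\|_{\mathcal A}^2$ is convex. Denote the minimizer by $X_\star$, and note that the minimum satisfies $\Phi^\star\le f^\star$.

**Bias.** Let $D_i(x)=f_i(x)-f_i(x^\star)-\langle\nabla f_i(x^\star),x-x^\star\rangle\ge0$. The gradients $\nabla f_i(x^\star)$ sum to zero, and $\zeta_\star t\le\alpha t^2/4+\zeta_\star^2/\alpha$ for all $t$. Therefore

$$\frac1n\sum_iD_i(x_i)+\frac\alpha4\|\Delta X\|^2\le\Phi(X)-f^\star+\frac{\zeta_\star^2}\alpha . \tag{9}$$

In particular, $\alpha\|\Delta X_\star\|\le2\zeta_\star$ and $\Phi^\star\ge f^\star-\zeta_\star^2/\alpha$.

Each $D_i$ is non-negative and $L$-smooth, so $D_i(\bar x)\le2D_i(x_i)+L\|\bar x-x_i\|^2$. With (9) and $\alpha\le6L$, this gives

$$f(\bar x)-f^\star\le\frac{12L}\alpha\Big(\Phi(X)-\Phi^\star+\frac{\zeta_\star^2}\alpha\Big).$$

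Since $24L\zeta_\star^2/\alpha^2<\varepsilon$, it suffices to reach $\mathbb E\Phi(X)-\Phi^\star\le\zeta_\star^2/\alpha$.

**Iteration.** Start from $X=Z=x^0\mathbf 1^\top$ and repeat

$$U=\frac{X+qZ}{1+q},\qquad X^+=U-\gamma G,\qquad Z^+=(1-q)Z+qU-q\mathcal A^{-1}G.$$

Here $G$ is the matrix of local stochastic gradients at $U$ plus $\alpha\Delta U$. For a large absolute constant $C$, the parameters are

$$\frac1q=C\Big(\frac\alpha{n\mu}+\sqrt{n\kappa}\Big),\qquad \gamma=\frac{5q^2}\mu .$$

We track the potential $\mathcal E=\Phi(X)-\Phi^\star+\frac12\|Z-X_\star\|_{\mathcal A}^2$. Write $\nabla=\nabla\Phi(U)$ and $Z'=(1-q)Z+qU$. In the next two paragraphs, expectations are conditional on $(X,Z)$.

**One step.** The definition of $U$ gives $q(Z'-X_\star)=(1-q)(U-X)+q(U-X_\star)$. Convexity and strong convexity of $\Phi$ then yield

$$-q\langle\nabla,Z'-X_\star\rangle\le(1-q)\Phi(X)+q\Phi^\star-\Phi(U)-\frac q2\|U-X_\star\|_{\mathcal A}^2 .$$

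Expand $\|Z^+-X_\star\|_{\mathcal A}^2$ and bound $\|Z'-X_\star\|_{\mathcal A}^2$ by convexity. Adding the smoothness bound for $\Phi(X^+)$ gives

$$\mathbb E\mathcal E^+\le(1-q)\mathcal E-\gamma\|\nabla\|^2+\frac{7L\gamma^2}2\mathbb E\|G\|^2+\frac{q^2}2\mathbb E\|G\|_{\mathcal A^{-1}}^2 .$$

**Noise.** Let $\nu=\mathbb E\|G-\nabla\|^2$. Independence across agents gives

$$\mathbb E\|G\|_{\mathcal A^{-1}}^2\le\frac{\|\nabla\|^2}\mu+\nu\Big(\frac1{n\mu}+\frac1\alpha\Big).$$

The point $U$ is a convex combination of $X$ and $Z$, so $\alpha\|\Delta(U-X_\star)\|^2\le\|U-X_\star\|_{\mathcal A}^2\le2\mathcal E$. By (1),

$$\nu\le2\|\nabla\|^2+2\alpha^2\|\Delta U\|^2\le2\|\nabla\|^2+16\zeta_\star^2+8\alpha\mathcal E .$$

Put $\chi=7L\gamma^2+q^2\big(\frac1{n\mu}+\frac1\alpha\big)$. Then

$$\mathbb E\mathcal E^+\le(1-q+4\chi\alpha)\mathcal E+8\chi\zeta_\star^2-\Big(\gamma-\frac{7L\gamma^2}2-\frac{q^2}{2\mu}-\chi\Big)\|\nabla\|^2 .$$

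The last bracket is at least $\gamma/2-21L\gamma^2/2$, which is non-negative for large $C$. Also, for large $C$,

$$\frac{\chi\alpha}q=175\,(q^2n\kappa)\,\frac{q\alpha}{n\mu}+\frac{q\alpha}{n\mu}+q\le\frac1{32}.$$

Hence $\mathbb E\mathcal E^+\le(1-q/2)\mathcal E+q\zeta_\star^2/(4\alpha)$.

**Number of queries.** After $T$ steps, the expected potential is at most $e^{-qT/2}\mathcal E_0+\zeta_\star^2/(2\alpha)$. Initially $\mathcal E_0\le2(\Phi(X)-\Phi^\star)\le LR_0^2+2\zeta_\star^2/\alpha$. Since $\zeta_\star^2/\alpha\ge\mu\varepsilon/(6L)$, it suffices to take

$$T=\mathcal O\Big(\frac1q\log\frac{L^2R_0^2}{\mu\varepsilon}\Big)$$

steps. Each step uses $n\lceil M\rceil$ queries, which gives the stated bound. ∎

## D Proof of Theorem 4: Growing Curvature

**Lower bound.** Let $g=4\sqrt\varepsilon$ and $D=F_0/(2g)$. Let $w$ be a function with

$$w'(s)=\frac{L_0}{L_1}\sinh\frac{L_1s}4,\qquad\text{so that}\qquad |w''|\le\frac{L_0}4+\frac{L_1}4|w'| .$$

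Put $Z=w'(D/2)$ and $\ell=L_1Z/(4C_1)$. Apply Lemma 8 with $q=1$ and the largest $N$ such that $4R^2g^2/\ell\le F_0/2$. Define

$$f(x)=\frac{g^2}\ell\,h\Big(\frac{\ell x}g\Big),\qquad f_{1,2}(x)=f(x)\pm w(x_{(1)}+D),\qquad x^0=(-D,0,\dots,0).$$

Then $f(x^0)-f^\star\le4R^2g^2/\ell+gD\le F_0$ and $\|\nabla^2f\|\le L_1Z/4$.

As $\varepsilon\to0$, the quantities $D$, $Z$ and $\ell$ tend to infinity, with $\ell$ proportional to $Z$. Also $Rg\le\sqrt{\ell F_0/8}$. For small $\varepsilon$ we therefore have $N\ge1$, $g\le G$ and

$$\|\nabla f\|\le2Rg\le\frac Z2,\qquad \frac{3Rg}\ell\le\frac D2,\qquad \frac{2g}D+\frac{L_1g}4\le\frac{L_0}2 .$$

We check $(L_0,L_1)$-smoothness in two regions.

- If $\|x\|\le D/2$, then $w'\ge Z$ and $\|\nabla f_i\|\ge w'/2$. Hence $\|\nabla^2f_i\|\le L_0/4+L_1w'/2\le L_0+L_1\|\nabla f_i\|$.
- If $\|x\|>D/2$, then $f$ equals $g\|x\|$ plus a constant. Hence $\|\nabla^2f_i\|\le\frac{2g}D+\frac{L_0}4+\frac{L_1}4(\|\nabla f_i\|+g)\le L_0+L_1\|\nabla f_i\|$.

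Since $w'(0)=0$, both initial gradients equal $\nabla f(x^0)$, which has norm $g\le G$.

By Lemma 8(c) and (d), an algorithm with at most $N/4$ queries has $\mathbb E\|\nabla f(\hat x)\|^2\ge g^2/8>\varepsilon$. Finally,

$$N\gtrsim\frac{\ell F_0}\varepsilon\gtrsim\frac{L_0F_0}\varepsilon\sinh\frac{L_1F_0}{64\sqrt\varepsilon},$$

which gives the lower bound for small $\varepsilon$.

**Upper bound.** Grönwall's inequality along segments gives

$$L_0+L_1\|\nabla f_i(x)\|\le(L_0+L_1G)\,e^{L_1\|x-x^0\|}.$$

So $f$ is $\ell'$-smooth on the ball of radius $3F_0/\sqrt\varepsilon$ around $x^0$, where $\ell'=(L_0+L_1G)\,e^{3L_1F_0/\sqrt\varepsilon}$.

Take normalized gradient steps of length $\sqrt\varepsilon/\ell'$ as long as $\|\nabla f\|^2>\varepsilon$. If $\varepsilon\le L_0F_0$, the first $\lfloor2\ell'F_0/\varepsilon\rfloor+1$ steps stay in the ball. Each of them lowers $f$ by at least $\varepsilon/(2\ell')$, so the method stops before completing them. It uses $\mathcal O(\ell'F_0/\varepsilon)$ queries, which is at most $\exp(4L_1F_0/\sqrt\varepsilon)$ for small $\varepsilon$. ∎
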